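# Limits of Scaling Safe Policy Improvement: Data Rates for Many Independent Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe policy improvement (SPI) computes, from logged trajectories, a policy that is unlikely to be worse than the baseline that produced them. Bianchi et al. (2025) made SPI with baseline bootstrapping fast enough for systems of 16 agents. We ask how far the number of agents can grow when computation is free.

We study $n$ independent, identical agents with positive transition and baseline probabilities and a unique optimal policy. They start in the baseline's stationary distribution, the horizon is long but independent of $n$, and the dataset has $e^{\alpha n}$ trajectories. We first find the exact rate $\alpha$ at which baseline bootstrapping admits near-optimal policies.

Our main result concerns every algorithm with a nontrivial safety guarantee over all transition models on the joint state space, including time-dependent models that can end the episode early. To be near-optimal, such an algorithm needs $\alpha\ge \mathrm{KL}+h/2$, even if it is told the agents' dynamics. Here KL is the divergence of one agent's optimal occupancy from its baseline occupancy, and $h$ is the entropy of its state under the optimal policy. We give a safe algorithm that attains this rate whenever the rate is at least half the baseline's state entropy. For every system in our class, it reaches near-optimality with exponentially less data than baseline bootstrapping.

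## 1 Introduction

A learned controller is rarely deployed without evidence that it will do about as well as the one it replaces. Safe policy improvement supplies this evidence offline, from trajectories of a baseline policy (Thomas et al. 2015). SPI with Baseline Bootstrapping (SPIBB) keeps the baseline's probabilities on rarely observed state-action pairs and optimizes the rest (Laroche et al. 2019). Its safety criterion assumes no structure in the transition model.

Bianchi et al. (2025) address the computational cost of SPIBB with two algorithms. MCTS-SPIBB plans online by tree search, and SDP-SPIBB restricts dynamic programming to well-observed pairs. Both run on a domain with 16 agents and about $10^{20}$ state-action pairs, using up to 1.7 million trajectories. This raises a statistical question. How fast must the dataset grow with the number of agents, and how much of that growth could another safe algorithm avoid?

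For independent agents there are two natural guesses. About $e^{n\,\mathrm{KL}}$ trajectories are needed before the data contain any state-action pair typical of the optimal policy. About $e^{n(\mathrm{KL}+h)}$ are needed before they contain most such pairs. We show that, under the conditions in the abstract, the exponent for safe improvement lies exactly halfway between the two.

We make three contributions, all under Assumption 2.1 and for long, fixed horizons:

*i)* the exact data rate at which the SPIBB constraint admits near-optimal policies, which limits MCTS-SPIBB and SDP-SPIBB at any computational budget (Theorem 3.1);

*ii)* the lower bound $\mathrm{KL}+h/2$ for every safe algorithm (Theorem 3.2);

*iii)* a safe algorithm whose rate is always below that of baseline bootstrapping, and which meets the lower bound under an explicit entropy condition (Theorem 3.3 and Corollary 3.4).

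## 2 Background

Logarithms are natural and $H$ denotes entropy. For a distribution $q$ on state-action pairs, $\bar q$ is its state marginal.

### 2.1 Systems of Independent Agents

An agent has finite state and action sets $X$ and $U$, each with at least two elements. It has a transition kernel $P(x'|x,u)$, a reward $r(x,u)\in[0,1]$ and a baseline $b(u|x)$.

**Assumption 2.1.** All entries of $P$ and $b$ are positive, and exactly one stationary policy maximizes the agent's long-run average reward.

This optimal policy is deterministic, and we call it $u^*$. Let $q^*$ and $\mu$ be the stationary state-action distributions of $u^*$ and $b$. Write
$$m=\bar q^*,\qquad h=H(m),\qquad v^*=r\cdot q^*,\qquad v_0=r\cdot\mu .$$
Then $h>0$ and $0<v_0<v^*$.

The true environment $M_n^*$ consists of $n$ independent copies of the agent, run at times $t=0,\dots,D-1$. Joint states lie in $X^n$ and joint actions in $U^n$. The time is treated as part of the state. The initial law is $\bar\mu^{\otimes n}$ and the baseline is $\pi_0=b^{\otimes n}$. The performance $\rho(\pi,M)\in[0,1]$ is the expected total reward divided by $nD$.

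### 2.2 Safe Policy Improvement

Let $\mathcal M_n$ be the class of all MDPs with these states, actions, rewards, horizon and initial law. Their transitions $T_t(\cdot|s,a)$ are arbitrary and may end the episode, after which no reward is earned.

The dataset $\mathcal D$ contains $N=\lceil e^{\alpha n}\rceil$ independent trajectories of $\pi_0$. We call $\alpha>0$ the *data rate*. An algorithm that maps $\mathcal D$ to a policy $\pi_I$ is *$(\zeta,\delta)$-safe* if, for every $M\in\mathcal M_n$ and data drawn from $M$,
$$\mathbb P\big(\rho(\pi_I,M)\ge\rho(\pi_0,M)-\zeta\big)\ge1-\delta .$$
Algorithms may be randomized, and their policies may depend on the history.

### 2.3 Baseline Bootstrapping

Given a threshold $N_\wedge\ge1$, a pair $(s,a)$ is *bootstrapped* at time $t$ if it occurs at that time in fewer than $N_\wedge$ trajectories. The class $\Pi_0$ contains the Markov policies that give every bootstrapped pair its baseline probability. SPIBB, SDP-SPIBB and MCTS-SPIBB, with any number of simulations, all produce policies in $\Pi_0$.

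## 3 Data Rates for Safe Policy Improvement

Let $c(q)=\sum_{x,u}q(x,u)\log(1/\mu(x,u))$ be the cross-entropy with respect to the baseline occupancy, and let $(m\otimes b)(x,u)=m(x)b(u|x)$. Our results involve two rates:
$$\alpha_B=\max\{c(\mu),\,c(q^*),\,c(m\otimes b)\},$$
$$\alpha^*=\mathrm{KL}(q^*\|\mu)+\frac h2=c(q^*)-\frac h2 .$$

Assumption 2.1 holds throughout. Limits are taken as $n\to\infty$ with the agent and the horizon fixed. This section gives proof sketches, and Appendix A gives the complete proofs.

### 3.1 The Rate of Baseline Bootstrapping

Let $V_n=\max_{\pi\in\Pi_0}\rho(\pi,M_n^*)$, with data drawn from $M_n^*$. This is the most that any method respecting the SPIBB constraint can achieve.

**Theorem 3.1.** *Suppose $n^{-1}\log N_\wedge\to\kappa\in[0,\infty)$.*

*(i) If $\alpha<\alpha_B+\kappa$, there is $\varepsilon>0$ such that $\limsup_n\mathbb EV_n\le v^*-\varepsilon$ for all sufficiently large $D$. If $\alpha<c(\mu)+\kappa$, then $\mathbb EV_n\to v_0$ for every $D$.*

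*(ii) If $\alpha>\alpha_B+\kappa$ and $\varepsilon>0$, then $\liminf_n\mathbb EV_n\ge v^*-\varepsilon$ for all sufficiently large $D$.*

*Proof (sketch).* Each term of $\alpha_B$ reflects one requirement. To leave the baseline's regime at all, typical baseline pairs must be non-bootstrapped. To remain in the optimal regime, near-optimal joint actions must be non-bootstrapped there. So must the baseline's typical actions in that regime, since only their probability can be reassigned. See Appendix A.2. □

### 3.2 A Lower Bound for Every Safe Algorithm

#### 3.2.1 Construction

We build a model that the data cannot distinguish from $M_n^*$, in which sustained near-optimal play ends the episode.

Call the states of the first several agents the *key*. When the joint action is nearly optimal, the model takes the transition noise of all $n$ agents from a secret random table indexed by the key. This looks like genuine noise unless two trajectories read the same table entry. The birthday bound for that event produces the term $h/2$.

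Agents driven by the same noise forget their starting states. The whole joint state therefore becomes almost a function of the key. The model shortens the key slightly at each step, and uses the table only on states reachable in this way. Near-optimal play is thus driven into a shrinking secret set. Once the key is empty, the set is so small that the data miss it, and the model ends the episode there.

#### 3.2.2 Theoretical Analysis

**Theorem 3.2.** *Let $\alpha<\alpha^*$, $0\le\zeta<v_0$ and $0\le\delta<1$. There is $\varepsilon>0$ such that, for all sufficiently large $D$, every sequence of $(\zeta,\delta)$-safe algorithms run on data from $M_n^*$ satisfies*
$$\limsup_n\ \mathbb E\,\rho(\pi_I,M_n^*)\le v^*-\varepsilon .$$
*This holds even if the algorithms are given $P$.*

*Proof (sketch).* A near-optimal algorithm plays nearly optimal actions throughout some early time window, with probability close to one. We place the construction in that window. Neither the data nor the deployed trajectory reveals the change, so the algorithm loses almost all its reward in the modified model. The baseline is almost unaffected. See Appendix A.3. □

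### 3.3 Attaining the Bound

#### 3.3.1 Algorithm

The algorithm fits a model of independent agents and plans in it. It then checks, one time step at a time, that the plan would produce the predicted state distribution in the real environment. Only distributions of states are tested, and this takes about the square root of their support size in samples.

**Algorithm 1 (fit, plan and test).** The inputs are $\mathcal D,\alpha,b,r,\bar\mu,\zeta,\delta$. Set $\eta=n^{-1/4}$ and $\tau=\zeta/(10D)$. If a check fails or a step cannot be carried out, for example for lack of samples, return $\pi_0$.

1. **Fit.** Estimate a kernel $\hat P$ by add-one-smoothed frequencies, using the first transition of agent 1 in the first $\lfloor N/2\rfloor$ trajectories. Reserve the next $N'=\lfloor e^{-\eta n}N\rfloor$ trajectories for testing.

2. **Plan.** For a single-agent Markov policy $\varphi$, let $q_t$ and $\mu_t$ be the laws of $(x_t,u_t)$ under $\varphi$ and $b$, with kernel $\hat P$ and initial law $\bar\mu$. Put $K_t=\mathrm{KL}(q_t\|\mu_t)$ and $H_t=\max\{H(\bar q_t),H(\bar q_{t+1})\}$. Choose $\varphi$ to maximize $\hat v=D^{-1}\sum_{t<D}r\cdot q_t$ subject to $K_t+H_t/2\le\alpha-3\eta$ for all $t<D$.

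3. **Trim.** For $t<D$, define
$$E_t=\{s:\bar q_t^{\otimes n}(s)\ge e^{-n(H(\bar q_t)+\eta)}\},$$
$$G_t=\{(s,a):s\in E_t,\ q_t^{\otimes n}(s,a)\le e^{n(K_t+\eta)}\mu_t^{\otimes n}(s,a)\}.$$
Check that $q_t^{\otimes n}(G_t)\ge1-\tau$. Let $Q_t$ be $q_t^{\otimes n}$ conditioned on $G_t$.

4. **Thin.** For each $t<D-1$, independently keep each test transition $(s_t,a_t,s_{t+1})$ with $(s_t,a_t)\in G_t$ with probability $e^{-n(K_t+\eta)}q_t^{\otimes n}(s_t,a_t)/\mu_t^{\otimes n}(s_t,a_t)$.

5. **Test.** For each $t<D-1$, run two identity tests (Fact A.5) with tolerance $\tau$ and error probability $\min\{\delta,1/n\}$. The first checks that the kept states have law $\bar Q_t$. The second checks that the kept successors have law $Q_t\hat P^{\otimes n}$, after all outcomes outside $E_{t+1}$ are merged into one symbol.

6. **Compare.** Check that the mean normalized return of the test trajectories, plus $\sqrt{\log(1/\delta)/(2N')}$, is at most $\hat v+\zeta/2$. Return $\varphi^{\otimes n}$.

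#### 3.3.2 Theoretical Analysis

**Theorem 3.3.** *For $\zeta,\delta\in(0,1)$, Algorithm 1 is $(\zeta,\delta)$-safe for all $n$ and $D$. If $\alpha>\max\{\alpha^*,H(\bar\mu)/2\}$ and $\varepsilon>0$, then on data from $M_n^*$ and for all sufficiently large $D$,*
$$\liminf_n\ \mathbb E\,\rho(\pi_I,M_n^*)\ge v^*-\varepsilon .$$

*Proof (sketch).* The baseline is known, so thinning produces the intended conditional law of actions in every environment. The two tests then certify the plan's state distribution by induction on time. A plan that switches the agents gradually from $b$ to $u^*$ satisfies the rate constraint. See Appendix A.4. □

**Corollary 3.4.** *If $H(\bar\mu)\le2\alpha^*$, then $\alpha^*$ is the critical rate for safe, near-optimal improvement, for every $0<\zeta<v_0$ and $0<\delta<1$. With or without this condition, $\alpha_B$ exceeds the rate of Theorem 3.3 by at least $\frac12\min\{h,H(\bar\mu)\}>0$.*

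*Proof.* The first claim combines Theorems 3.2 and 3.3. The second follows from $\alpha_B\ge c(q^*)=\alpha^*+h/2$ and $\alpha_B\ge c(\mu)\ge H(\bar\mu)$. □

The condition holds, for example, if $H(\bar\mu)\le h$, or if $b(u^*(x)|x)\le|X|^{-1/2}$ for all $x$.

## 4 Example and Discussion

### 4.1 Independent Machines

Each machine is *up* or *down*, and its agent can *wait* or *repair*. A machine that waits while down stays down with probability 0.9. In every other case, it is down at the next step with probability 0.1. The reward is $0.8\cdot\mathbb 1[\text{up}]+0.2\cdot\mathbb 1[\text{wait}]$.

The optimal policy repairs exactly when the machine is down, so $m(\text{down})=0.1$. Let the baseline choose the optimal action with probability 0.7, which gives $\bar\mu(\text{down})=5/38$. The condition of Corollary 3.4 holds, and the rates are as follows.

| Quantity | Rate per agent |
|---|---|
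| Coverage alone, $\mathrm{KL}(q^*\Vert\mu)$ | 0.361 |
| Best safe algorithm, $\alpha^*$ | 0.524 |
| Baseline bootstrapping with a constant threshold, $\alpha_B$ | 1.000 |
| Baseline bootstrapping with a threshold linear in the number of joint states | 1.693 |

The last two rows correspond to the thresholds in the experiments and in Equation 12 of Bianchi et al. (2025), respectively. To leading order, the best safe algorithm handles about 1.9 times as many of these machines as constant-threshold bootstrapping does with the same data.

### 4.2 Discussion

Theorem 3.2 measures the cost of verification rather than learning, since it holds when $P$ is known. An algorithm escapes it only by settling for less than near-optimality or by narrowing the class of models on which it promises safety.

The results are asymptotic, and the gap $\varepsilon$ in the lower bounds may be small. They do not cover coupled agents or deterministic transitions. In particular, they do not apply directly to the SysAdmin benchmark of Bianchi et al.

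## 5 Related Work

### 5.1 Safe Policy Improvement

Wienhöft et al. (2023) propose smaller SPIBB thresholds. By Theorem 3.1, lowering the threshold cannot bring the rate below $\alpha_B$. Sharma et al. (2025) give safety bounds that do not scale with the full state space, but their method also deviates only at well-observed pairs.

Factored methods need far less data (Simão and Spaan 2019; Bianchi et al. 2024), with guarantees that presuppose the factorization. Theorem 3.2 quantifies the cost of remaining safe when it may be wrong.

Proposing a candidate and then testing it is the scheme of Thomas et al. (2015). Their test weights whole trajectories. Its sample size is therefore governed by the divergence between trajectory laws (Chatterjee and Diaconis 2018), which grows with the horizon. Our rate does not.

### 5.2 Offline RL

Minimax bounds for tabular offline RL scale with the number of states times a concentrability coefficient (Rashidinejad et al. 2021; Li et al. 2024). On typical states, this corresponds to the exponent $\mathrm{KL}+h$. Those lower bounds concern learning an unstructured model, so they do not determine what safety costs on a given product system.

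The closest lower-bound technique we know is that of Foster et al. (2022), who hide a planted set of states from offline data. Jia et al. (2024) prove related bounds for trajectory data. Both design their own hard environments, whereas our hidden set must fit inside the dynamics of an arbitrary given agent. Step 4 of Algorithm 1 uses the marginal importance weights of Liu et al. (2018).

### 5.3 Distribution Testing and Coupling

The square root in our rate is the one familiar from uniformity and identity testing (Paninski 2008; Valiant and Valiant 2017). We use an identity tester as a black box. Representing a chain by coalescing random maps is a standard device, used for example by Propp and Wilson (1996).

## 6 Conclusion and Future Work

For independent agents satisfying Assumption 2.1, baseline bootstrapping admits near-optimal policies at data rate $\alpha_B$. A different safe algorithm needs a strictly smaller rate, but none can go below $\mathrm{KL}+h/2$.

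Three questions remain: i) the critical rate when $H(\bar\mu)>2\alpha^*$, where our bounds do not meet; ii) the best gain attainable below the critical rate; and iii) the corresponding rates for coupled agents.

## A Theoretical Analysis: Complete Proofs

### A.1 Notation and Preliminary Lemmas

Let $p\in(0,1/2]$ be the smallest entry of $P$ and $b$. Let $P_*$ and $P_b$ be the agent's state kernels under $u^*$ and $b$.

Fix $\omega\in(0,1/2)$. A joint action $a$ is *close* at $s$ if $a_i=u^*(s_i)$ for all but at most $\omega n$ agents. A *pattern* is a vector $\mathbf e\in(U\cup\{*\})^n$ with at most $\omega n$ entries other than $*$. The action $\mathbf e(s)$ plays $u^*(s_i)$ where $\mathbf e_i=*$, and plays $\mathbf e_i$ elsewhere. Every close action has this form.

For close $a$,
$$P^{\otimes n}(s'|s,a)\le p^{-\omega n}P_*^{\otimes n}(s'|s),\qquad \pi_0(a|s)\le p^{-\omega n}\pi_0(u^*(s)|s).\tag{1}$$
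Put $\chi=H(\omega,1-\omega)+\omega\log(|U|/p)$, which tends to zero with $\omega$. Then
$$(\text{number of patterns})\cdot p^{-\omega n}\le e^{\chi n}.\tag{2}$$

We use the following Chernoff bound. If $Y$ is a sum of independent variables in $[0,w]$ and $\mathbb EY\le y$, then
$$\mathbb P(Y\ge6y)\le2^{-6y/w}.\tag{3}$$

**Lemma A.1 (near-optimal policies play close actions).** *There are constants $C,\Delta>0$, depending only on the agent, such that every policy in $M_n^*$ satisfies*
$$\rho(\pi,M_n^*)\le v^*+\frac CD-\frac{\Delta\omega}{D}\sum_{t<D}\mathbb P(a_t\text{ is not close}).$$

*Proof.* Since $P$ is positive, there is a function $g$ with $v^*+g(x)=\max_u[r(x,u)+Pg(x,u)]$, and every greedy policy is optimal (Puterman 2014, Section 8.4). By uniqueness, each $u\ne u^*(x)$ falls short of the maximum by at least some $\Delta>0$. Thus
$$r(x,u)\le v^*+g(x)-Pg(x,u)-\Delta\,\mathbb 1[u\ne u^*(x)].$$
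Take expectations and sum over agents and times. The terms in $g$ telescope. □

**Lemma A.2 (close actions spread the state).** *For every $\theta>0$ there is $\ell_0$ such that the following holds whenever $\ell_0\chi\le\theta/2$. For every policy in $M_n^*$, every $t\ge\ell_0$ and every $s$,*
$$\mathbb P(a_{t-\ell_0},\dots,a_{t-1}\text{ are close and }s_t=s)\le e^{\theta n}m^{\otimes n}(s).$$

*Proof.* Choose $\ell_0$ with $P_*^{\ell_0}(x'|x)\le e^{\theta/2}m(x')$ for all $x,x'$. Apply (1) to each of the $\ell_0$ transitions and sum over the intermediate states. □

**Lemma A.3 (gradual switching).** *For every $\xi>0$ there are a single-agent Markov policy $\varphi$ and a constant $C_\xi$ with the following properties. Started from $\bar\mu$, its state-action laws $q_t$ satisfy $\sum_{t<D}r\cdot q_t\ge Dv^*-C_\xi$ for all $D$. For all $t$, they also satisfy*
$$\mathrm{KL}(q_t\|\mu)+\tfrac12\max\{H(\bar q_t),H(\bar q_{t+1})\}\le\max\{\alpha^*,H(\bar\mu)/2\}+\xi,$$
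$$\max\{c(q_t),\,c(\bar q_t\otimes b)\}\le\alpha_B+\xi .$$

*Proof.* Let the agent follow $b$ before a time drawn uniformly from $\{0,\dots,R-1\}$, and follow $u^*$ from then on. Let $q_t$ be the resulting laws. By induction, the Markov policy $\varphi_t(u|x)=q_t(x,u)/\bar q_t(x)$ generates the same laws.

The kernel $P_*$ contracts total variation by a factor of at most $1-p$. This gives the reward bound with $C_\xi=R+1/p$. With $\lambda_t=\min\{1,(t+1)/R\}$, it also gives
$$\|q_t-(1-\lambda_t)\mu-\lambda_tq^*\|_1\le\frac2{pR}.$$
In particular, $\|q_{t+1}-q_t\|_1=O(1/R)$.

Consider
$$\Phi(q)=\mathrm{KL}(q\|\mu)+\tfrac12H(\bar q)=c(q)-\big(H(q)-H(\bar q)\big)-\tfrac12H(\bar q).$$
This function is convex, because entropy and conditional entropy are concave. On the segment from $\mu$ to $q^*$ it is therefore at most $\max\{H(\bar\mu)/2,\alpha^*\}$. The linear functions $c(q)$ and $c(\bar q\otimes b)$ are at most $\alpha_B$ on that segment. Uniform continuity completes the proof for large $R$. □

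### A.2 Proof of Theorem 3.1

The count of a pair at time $t$ is binomial with parameters $N$ and $\mu^{\otimes n}(s,a)$.

**Part (i).** Suppose $\alpha<c(q)+\kappa$ for one of the three distributions $q$ in the definition of $\alpha_B$. Put $\xi=(c(q)+\kappa-\alpha)/4$.

By Hoeffding's inequality there is $\lambda>0$ such that, outside a set of $q^{\otimes n}$-measure $e^{-\lambda n}$, we have $\mu^{\otimes n}(s,a)\le e^{-n(c(q)-\xi)}$. For such pairs and large $n$, Markov's inequality gives
$$\mathbb P\big((s,a)\text{ is non-bootstrapped at time }t\big)\le N\mu^{\otimes n}(s,a)/N_\wedge\le e^{-2\xi n}.\tag{4}$$

*Case $q=\mu$.* By (4), a fresh baseline trajectory contains a non-bootstrapped pair with probability $o(1)$. Every policy in $\Pi_0$ can be coupled with the baseline until this happens. Hence $\mathbb EV_n\to v_0<v^*$.

*The other two cases.* If $q=m\otimes b$, let $f_t(s)$ be the baseline probability of the non-bootstrapped actions at $(t,s)$. If $q=q^*$, let $f_t(s)$ indicate whether some close action is non-bootstrapped there. In either case, every $\pi\in\Pi_0$ satisfies
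$$\pi(\text{close}\,|\,t,s)\le\pi_0(\text{close}\,|\,s)+f_t(s)\le e^{\chi n}(1-p)^n+f_t(s).$$

If $\chi\le\xi$, then
$$\mathbb E\sum_sm^{\otimes n}(s)f_t(s)\le e^{-\lambda n}+e^{-\xi n}.$$
For $q=m\otimes b$ this follows directly from (4). For $q=q^*$ it follows by summing Markov's bound over patterns, using (1) and (2).

Choose $0<\theta<\min\{\lambda,\xi\}$ and take $\ell_0$ from Lemma A.2. Then take $\omega$ small enough that $\chi\le\xi$, $\ell_0\chi\le\theta/2$ and $e^\chi(1-p)<1$. Apply Lemma A.2, conditionally on the data, to a policy attaining $V_n$. It shows that any given $\ell_0+1$ consecutive actions are all close with probability $o(1)$. Lemma A.1 now yields
$$\limsup_n\mathbb EV_n\le v^*+\frac CD-\frac{\Delta\omega}D\Big\lfloor\frac D{\ell_0+1}\Big\rfloor ,$$
which proves (i).

**Part (ii).** Take $\varphi$ from Lemma A.3 with $\xi<\alpha-\kappa-\alpha_B$. At $(t,s)$, draw $a\sim\varphi_t^{\otimes n}(\cdot|s)$ and, independently, $a^\circ\sim\pi_0(\cdot|s)$. Play $a$ if both actions are non-bootstrapped, and play $a^\circ$ otherwise. A bootstrapped action is played exactly when it equals $a^\circ$, so this policy lies in $\Pi_0$.

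Along a trajectory of $\varphi^{\otimes n}$, the pairs $(s,a)$ and $(s,a^\circ)$ have laws $q_t^{\otimes n}$ and $(\bar q_t\otimes b)^{\otimes n}$. By the law of large numbers, with probability $1-o(1)$ their expected counts exceed $N_\wedge$ by an exponential factor. By Chebyshev's inequality, both are then non-bootstrapped with probability $1-o(1)$.

The policy therefore agrees with $\varphi^{\otimes n}$ for the whole episode with probability $1-o(1)$. Hence $\liminf_n\mathbb EV_n\ge v^*-C_\xi/D$. □

### A.3 Proof of Theorem 3.2

**Proposition A.4.** *Let $\alpha<\alpha^*$. There are $\omega>0$ and an integer $L$ with the following property. For every horizon and every window of $L$ consecutive times, there is a random model $M_Z\in\mathcal M_n$ such that:*

*(a) $\rho(\pi_0,M_Z)=v_0+o(1)$, uniformly in $Z$.*

*(b) For any algorithm, let $\psi$ be the probability that all its actions in the window are close when it is trained and deployed in $M_n^*$. When it is trained and deployed in $M_Z$, the episode ends after the last action of the window with probability at least $\psi-o(1)$, averaged over $Z$.*

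*The $o(1)$ terms do not depend on the algorithm or the window.*

*Proof.*

**Step 1: constants.** Write $c(q^*)=c_1+c_2$, where
$$c_1=\sum_xm(x)\log\frac1{\bar\mu(x)},\qquad c_2=\sum_xm(x)\log\frac1{b(u^*(x)|x)}>0 .$$
Choose $\beta>0$ with $\alpha+3\beta<\alpha^*$ and $4\beta\le c_2$. Then choose positive integers $\ell$ and $J$, in this order, with
$$2(1-p)^\ell\log|X|\le\beta/2,\qquad \ell(\log|X|+5)/J\le\beta/2.\tag{5}$$
In this proof $\eta=1/J$, so $\eta\le\beta/10$.

For $j=0,\dots,J$, put $n_j=\lfloor n(1-j/J)\rfloor$. The *key* of a state at stage $j$ is $k_j(s)=(s_1,\dots,s_{n_j})$. A key $k\in X^{n_j}$ is *typical* if $|\log m^{\otimes n_j}(k)+n_jh|\le\eta n$. There are at most $e^{n(h+\eta)}$ typical keys at each stage. A state $s$ is *$j$-typical* if $k_j(s)$ is typical and
$$\bar\mu^{\otimes n}(s)\le e^{-n(c_1-\eta)},\qquad \pi_0(u^*(s)|s)\le e^{-n(c_2-\eta)}.\tag{6}$$

Fix $x^\circ\in X$. We generate one agent's transition by a random map $z:X\times U\to X$. With probability $p$, the map is constantly $x^\circ$, which we call a *reset*. Otherwise its values are drawn independently from $(P(\cdot|x,u)-p\,\mathbb 1_{x^\circ})/(1-p)$. Thus $z(x,u)\sim P(\cdot|x,u)$. A *noise vector* consists of $n$ independent such maps and acts coordinatewise.

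A path $s^0,\dots,s^j$, together with the noise vectors that drive it, is *good* if:

- each $s^i$ is $i$-typical; and
- every $\ell$ consecutive noise vectors leave at most $2(1-p)^\ell n$ agents without a reset.

Suppose $s^0\sim m^{\otimes n}$, all agents follow $u^*$, and the $J$ noise vectors are independent. By Hoeffding's inequality there is $\lambda>0$ such that, for large $n$, each of these two conditions fails with probability at most $e^{-\lambda n}$.

Choose $\theta>0$ with $2\theta<\min\{\lambda,h/2\}$, and take $\ell_0$ from Lemma A.2. Finally, choose $\omega$ so small that $\chi\le\eta$, $J\chi\le\theta$ and $\ell_0\chi\le\theta/2$. Set $L=\ell_0+J+1$. The last $J+1$ times of the window are stages $0,\dots,J$.

**Step 2: the model.** For each $j<J$ and $k\in X^{n_j}$, draw an independent noise vector $Z_j(k)$. A starting state $s^0$ and patterns $\mathbf e^0,\mathbf e^1,\dots$ determine a *table path* by
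$$s^{j+1}=Z_j\big(k_j(s^j)\big)\big(s^j,\mathbf e^j(s^j)\big).$$
Let $S_j$ be the set of endpoints $s^j$ of good table paths with $j$ transitions. It depends only on $Z_0,\dots,Z_{j-1}$.

A pair $(s,a)$ is *caught* at stage $j$ if $s\in S_j$ and $a$ is close. The model $M_Z$ is defined as follows:

- A pair caught at stage $j<J$ moves to $Z_j(k_j(s))(s,a)$.
- A pair caught at stage $J$ ends the episode.
- All other transitions are those of $M_n^*$.

By (1), (2) and (6),
$$\pi_0(\text{close}\,|\,s)\le e^{-n(c_2-2\eta)}\qquad\text{for }s\in S_j.\tag{7}$$
So the baseline is ever caught with probability $o(1)$, whatever $Z$ is. This proves (a).

**Step 3: few states share a key.** We show that, with probability $1-o(1)$,
$$|\{s\in S_j:k_j(s)=k\}|\le e^{\beta n}\qquad\text{for all }j\text{ and }k.\tag{8}$$

Patterns and noise vectors act coordinatewise. Given the table $Z_j$, a key $k$ at stage $j$ and a pattern therefore determine the key at stage $j+1$.

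Fix a pattern and a typical key $k'$ at stage $j+1$. The events "$k$ leads to $k'$" are independent across $k$. By typicality, (1) and $mP_*=m$, the expected number of typical keys leading to $k'$ is at most
$$e^{n_jh+\eta n}\,p^{-\omega n}\,m^{\otimes n_{j+1}}(k')\le e^{h}e^{(h+3)\eta n}.$$
By (3), the number exceeds six times this bound with doubly exponentially small probability. Take a union bound over stages, keys and patterns, and then sum over patterns. With probability $1-o(1)$, every typical key has at most $e^{(h+5)\eta n}$ predecessors of the form (typical key, pattern).

Assume this event. For $j<\ell$, at most $|X|^{n-n_j}\le e^{\beta n}$ states share a key, by (5).

For $j\ge\ell$, consider the good table paths that end with key $k$. Their keys and patterns over the preceding $\ell$ stages can be chosen in at most $e^{\ell(h+5)\eta n}$ ways. Each choice fixes the last $\ell$ noise vectors. It therefore fixes the final state of every agent that is reset during those stages. At most $2(1-p)^\ell n$ agents remain. Since $h\le\log|X|$, (5) bounds the number of endpoints by $e^{\beta n}$. This proves (8).

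**Step 4: each key receives little baseline traffic.** Let $\nu_j$ be the baseline's state law in $M_Z$ at stage $j$. Let $w_j(k)$ be the probability that a baseline trajectory is caught at that stage with key $k$. Put $y_j=7^je^{-n(c_1-\eta)}$.

We claim that, with probability $1-o(1)$, the following holds for every $j$:
$$\big(\nu_j(P_b^{\,i-j})^{\otimes n}\big)(s')\le y_j\qquad\text{for all }j\le i\le J\text{ and all }i\text{-typical }s'.\tag{9}$$
For $j=0$, this follows from $\nu_0=\bar\mu^{\otimes n}$, stationarity and (6).

Condition on tables $Z_0,\dots,Z_{j-1}$ for which (8) and (9) hold at stage $j$. By (7), (8) and the case $i=j$ of (9),
$$w_j(k)\le e^{\beta n}\,y_j\,e^{-n(c_2-2\eta)}\le y_je^{-nc_2/2}.\tag{10}$$

Fix $i\ge j+1$ and an $i$-typical $s'$, and consider the left side of (9) at stage $j+1$. Averaged over $Z_j$, each transition has its law in $M_n^*$. The expectation of this quantity is therefore the left side at stage $j$, which is at most $y_j$.

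The quantity is a fixed nonnegative contribution from uncaught pairs, plus one independent contribution in $[0,w_j(k)]$ from each key. By (3) and (10), it exceeds $7y_j$ with probability at most $2^{-6\exp(nc_2/2)}$. A union bound over $i$ and $s'$ completes the induction.

Call $Z$ *regular* if (8) and (9) hold at every stage. For regular $Z$, (10) gives
$$w_j(k)\le w:=7^Je^{-n(c(q^*)-2\beta)}.$$
Since $\alpha+3\beta<c(q^*)-h/2$, we obtain
$$N^2e^{n(h+\eta)}w^2=O(e^{-\beta n}),\qquad Nw=O(e^{-nh/2}).\tag{11}$$

**Step 5: table entries are not reused.** A key is *used* at stage $j$ if some data trajectory is caught there with that key. A *clash* occurs if two data trajectories use the same key at a stage $j<J$, or if any data trajectory is caught at stage $J$.

Given $Z$, the trajectories are independent. Only typical keys can be used, and stage $J$ has a single, empty key. For regular $Z$, (11) therefore bounds the probability of a clash by
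$$JN^2e^{n(h+\eta)}w^2+Nw=o(1).$$

Let $F$ be the set of states $s^0$ from which some sequence of $J$ patterns gives a table path that is not good or that meets a used key at a stage $j<J$. This set depends on both $Z$ and the data.

Fix the patterns and draw $s^0\sim m^{\otimes n}$ independently. The path reads one entry from each table, so its noise vectors are independent. By (1) and Step 1, it fails to be good with probability at most $2p^{-\omega nJ}e^{-\lambda n}$. Given a regular $Z$, it meets a used key with probability at most $JNw$. Summing over pattern sequences gives
$$\mathbb E\big[m^{\otimes n}(F)\,\mathbb 1[Z\text{ regular}]\big]\le e^{\theta n}\big(2e^{-\lambda n}+JNw\big).$$

Before stage 0, the dynamics are those of $M_n^*$. We may thus apply Lemma A.2 conditionally on $Z$, the data and the output policy. With (11) and the choice of $\theta$, the deployed trajectory satisfies
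$$\mathbb P(\text{the first }\ell_0\text{ actions of the window are close, and }s^0\in F)=o(1).\tag{12}$$

**Step 6: coupling with $M_n^*$.** Give each trajectory its own independent noise vectors, for use when it is not caught. Define *ideal data* from the same randomness as the real data, with two changes. A caught trajectory uses its own noise if an earlier-numbered ideal trajectory has already read the same table entry. It also uses its own noise at stage $J$, instead of ending. If there is no clash, the real and ideal data coincide.

Let $W_j$ be the table $Z_j$ with every entry read by the ideal data replaced by a fresh noise vector. Condition on $Z_{<j}$, on $W_{<j}$, and on the ideal data through the actions at stage $j$. This determines which entries will be read, and none is read twice. Under this conditioning, the $N$ noise vectors applied at stage $j$ and all entries of $W_j$ are independent noise vectors.

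By induction on $j$, the ideal data have exactly the law of data from $M_n^*$. Moreover, the tables $W_j$ have independent entries and are independent of the ideal data.

Run the algorithm on the ideal data. Deploy its policy using the noise $W_j(k_j(s^j))$ at each stage $j<J$, and the trajectory's own noise at all other times. Share all remaining randomness with the real experiment. This ideal experiment has the law of training and deploying in $M_n^*$. All its actions in the window are therefore close with probability $\psi$.

Suppose that they are, that there is no clash, and that $s^0\notin F$. Then the two experiments output the same policy, and their deployed trajectories agree up to stage 0. If they agree up to stage $j<J$, the real trajectory has followed a good table path and plays a close action, so it is caught. Its key is unused, so $Z_j$ and $W_j$ agree on it, and the trajectories agree at stage $j+1$.

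At stage $J$ the real trajectory is caught for the same reason, and the episode ends. Together with Step 5, this proves (b). □

*Proof of Theorem 3.2.* Take $\omega$ and $L$ from Proposition A.4. Put
$$\sigma=(1-\delta)(v_0-\zeta)/3,\qquad \varepsilon=\Delta\omega\sigma^2/(4L).$$
Let $D$ be large enough that $C\le\varepsilon D$ and $\lfloor\sigma D/L\rfloor\ge\sigma D/(2L)$.

Suppose a safe algorithm has $\mathbb E\rho(\pi_I,M_n^*)\ge v^*-\varepsilon$. By Lemma A.1, its expected number of actions that are not close is at most $2\varepsilon D/(\Delta\omega)$. Among the first $\lfloor\sigma D/L\rfloor$ disjoint windows of length $L$, some window therefore has $\psi\ge1-\sigma$.

Build $M_Z$ on that window. With probability at least $1-\sigma-o(1)$, the deployed episode ends within $\sigma D$ steps. Hence
$$\mathbb E\rho(\pi_I,M_Z)\le2\sigma+o(1).$$
On the other hand, safety in each $M_Z$, Proposition A.4(a) and nonnegativity of rewards give
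$$\mathbb E\rho(\pi_I,M_Z)\ge(1-\delta)(v_0-\zeta)-o(1)=3\sigma-o(1).$$
This is a contradiction for all large $n$. The argument allows the algorithm to depend on $P$. □

### A.4 Proof of Theorem 3.3

**Fact A.5 (identity testing; Valiant and Valiant 2017, with majority voting).** For any known distribution $Q$ on $k$ symbols, there is a test that uses $O(\sqrt k\,\tau^{-2}\log(2/\delta'))$ independent samples and has the following properties. If the samples have law $Q$, it accepts with probability at least $1-\delta'$. If their law is more than $\tau$ from $Q$ in total variation, it rejects with probability at least $1-\delta'$.

All distances below are total variation distances.

**Safety.** Fix $M\in\mathcal M_n$, with transitions $T_t$. Condition on the fitting data, and assume that Steps 1–3 succeed. Given which transitions are kept at time $t$, the kept transitions are independent. Their pairs have some common law $\Lambda_t$, and their successors have law $\Lambda_tT_t$.

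Actions in the data follow $\pi_0$, which is also the conditional action law of $\mu_t^{\otimes n}$. The thinning probabilities therefore give $\Lambda_t(a|s)=Q_t(a|s)$. Consequently, the distance from $\Lambda_t$ to $Q_t$ equals the distance between their state marginals.

If some hypothesis in Step 5 is wrong by more than $\tau$, the algorithm returns $\pi_0$ with probability at least $1-\delta$. Assume instead that all are correct to within $\tau$. Since $Q_t$ is within $\tau$ of $q_t^{\otimes n}$, we have three bounds:

- $\Lambda_tT_t$ is within $2\tau$ of $q_t^{\otimes n}T_t$.
- After merging the outcomes outside $E_{t+1}$, $\Lambda_tT_t$ is within $2\tau$ of $\bar q_{t+1}^{\otimes n}$.
- Undoing the merge adds at most $1-\bar q_{t+1}^{\otimes n}(E_{t+1})\le\tau$.

Thus $q_t^{\otimes n}T_t$ is within $5\tau$ of $\bar q_{t+1}^{\otimes n}$. By induction, the state law of $\varphi^{\otimes n}$ in $M$ at time $t$ is within $5t\tau$ of $\bar q_t^{\otimes n}$. Hence
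$$\rho(\varphi^{\otimes n},M)\ge\hat v-5D\tau=\hat v-\zeta/2 .$$
If $\rho(\pi_0,M)\le\hat v+\zeta/2$, the output is therefore within $\zeta$ of the baseline. Otherwise, Hoeffding's inequality shows that Step 6 passes with probability at most $\delta$. This proves safety.

**Near-optimality.** Let the data come from $M_n^*$, and assume without loss of generality that $\varepsilon<v^*-v_0$. Each pair $(x,u)$ has a fixed positive probability in the fitting data, so $\hat P-P=O_{\mathbb P}(N^{-1/2})$.

Take the policy of Lemma A.3 with $\xi<\alpha-\max\{\alpha^*,H(\bar\mu)/2\}$, and let $D>2C_\xi/\varepsilon$. By continuity in the kernel, with probability $1-o(1)$ this policy is feasible in Step 2 and $\hat v\ge v^*-\varepsilon/2$. Step 6 then passes with probability $1-o(1)$, because the baseline's value is $v_0<\hat v$.

When all entries of $\hat P$ are at least $p/2$, the variances of $\log\bar q_t$ and $\log(q_t/\mu_t)$ under $q_t$ are bounded uniformly in $\varphi$. Chebyshev's inequality gives $q_t^{\otimes n}(G_t)\ge1-O(n^{-1/2})$, so Step 3 passes for large $n$.

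Suppose for a moment that the test trajectories came from the product model with kernel $\hat P$. Every hypothesis in Step 5 would then be exactly true. The number of transitions kept at time $t$ would be binomial, with mean at least
$$(1-\tau)N'e^{-n(K_t+\eta)}=\Omega\big(e^{n(H_t/2+\eta)}\big).$$
Each test involves at most $e^{n(H_t+\eta)}+1$ symbols, so it needs only $O(e^{n(H_t+\eta)/2}\log n)$ samples. All tests would thus have enough samples and accept, with probability $1-o(1)$.

The divergence between the actual law of the test trajectories and this fitted law is at most
$$N'nD\max_{x,u}\mathrm{KL}\big(P(\cdot|x,u)\,\|\,\hat P(\cdot|x,u)\big)=O_{\mathbb P}(N'n/N)=o_{\mathbb P}(1).$$
By Pinsker's inequality, the tests also accept the actual data with probability $1-o(1)$.

Finally, $\rho(\varphi^{\otimes n},M_n^*)$ is the single-agent value of $\varphi$ under $P$. It differs from $\hat v$ by $o_{\mathbb P}(1)$, uniformly in $\varphi$. Hence $\liminf_n\mathbb E\rho(\pi_I,M_n^*)\ge v^*-\varepsilon$. □
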